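\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\B}{\mathcal{B}}

\title{A Short Convergence Proof for Actor-Critic and Critic-Actor Algorithms for the Stochastic Shortest Path Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Guin and Bhatnagar on the almost sure convergence of tabular Actor-Critic and Critic-Actor algorithms for the Stochastic Shortest Path problem. The proof uses no limiting differential equation or inclusion and no theorem on stochastic approximation. It takes the worst limit point of the iterates and shows that, unless this point is optimal, the iterates were still worse a little earlier. It also shows that the critic converges to a single vector, the same for both algorithms. For Actor-Critic we use the original assumptions. For Critic-Actor we also ask that one step-size sequence be eventually non-increasing. This customary condition is missing from the original statement, and we show by an example that the statement is false without it.
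\end{abstract}

\section{Introduction}\label{intro}

In Reinforcement Learning, a controller for a Markov decision process is learned from sampled transitions; \cite{NDP} is a standard reference. In the Stochastic Shortest Path (SSP) problem, the process runs until it hits a terminal state, and the expected cost up to that time is to be minimized. Guin and Bhatnagar \cite{GB} study two tabular algorithms for this problem. Both keep a table of values (the critic) and a table of soft-max parameters clipped to an interval $[-\theta^0,\theta^0]$ (the actor). The critic is the faster of the two in Actor-Critic (AC) and the slower in Critic-Actor (CA). The main result of \cite{GB}, Theorem~1 there, says that for large $\theta^0$ both algorithms converge almost surely to a set of nearly optimal points. We prove this result by elementary means. The separate theorem of \cite{GB} on function approximation is not considered here.

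\subsection{Related Work}

For discounted costs, AC was analysed by Konda and Borkar \cite{KB} and CA by Bhatnagar, Borkar and Guin \cite{BBG}. Both papers compare the iterates with ordinary differential equations (ODEs), building on the asynchronous theory of \cite{Borkar}. The proof in \cite{GB} takes the boundedness of the critic from Tsitsiklis \cite{Tsi} and the two-timescale asynchronous theory from \cite{KB}. It then treats AC through a projected ODE and the policy gradient formula. It treats CA through a differential inclusion, a second Lyapunov function and the results of Bena\"im, Hofbauer and Sorin \cite{BHS}.

Perkins and Leslie \cite{PL} use differential inclusions to relax the step-size conditions of \cite{Borkar} under Markov sampling. The closest recent work is that of Singh, Borkar and Moulines \cite{SBM}. For an on-line discounted AC with step-sizes indexed by global time, they prove convergence, with rates, to the optimum within the clipped policy class. The description of the limit that we obtain for the SSP problem is therefore already known in their setting. Table~\ref{table1} compares the methods.

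\begin{table}[ht]
\centering
\begin{tabular}{|l|l|p{7.6cm}|}
\hline
Work & Setting & Main tools\\
\hline
\cite{KB}, \cite{BBG} & Discounted; AC, CA & Asynchronous two-timescale ODE method\\
\hline
\cite{SBM} & Discounted; AC & Projected ODE, Skorokhod map, concentration bounds\\
\hline
\cite{GB} & SSP; AC, CA & Theorems of \cite{Tsi}, \cite{KB} and \cite{BHS}, policy gradient, two Lyapunov functions\\
\hline
This paper & SSP; AC, CA & Martingale convergence, signs of the drift at an extreme limit point\\
\hline
\end{tabular}
\caption{Methods of proof}
\label{table1}
\end{table}

Several of our ingredients are borrowed. The weighted norm is classical \cite{NDP}, and the function $\sum_iV^\theta(i)$ is the Lyapunov function used for AC in \cite{GB}. Scaling the noise by the running maximum of the iterates is an idea of \cite{Tsi}. Identity \eqref{pdl} is the usual policy comparison formula (see, e.g., \cite{KL}), and Lemma~\ref{window} uses the familiar last-visit bound for a reflected walk. Examining the drift at an extreme limit point is the idea behind the fluctuation lemma for ODEs \cite{HHG}. Our example is in the spirit of the cycling examples of Williams and Baird \cite{WB} for asynchronous policy iteration.

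\subsection{Contributions}
\begin{enumerate}
\item We prove the convergence of AC and CA directly in discrete time. Boundedness, projection and asynchronous updates are all handled within the proof (Section~\ref{convergence}).
\item We show that, for every $\theta^0$, both critics converge to the best value function attainable with clipped parameters. It lies within $O(e^{-2\theta^0})$ of the optimal one.
\item We settle the case of step-sizes that are not monotone, which the wording of \cite{GB} allows. The theorem then remains true for AC and is false for CA (Section~\ref{nonmonotone}). That section is not needed for monotone step-sizes.
\end{enumerate}

\section{Preliminaries}\label{prelim}

We keep most of the notation of \cite{GB}. The state space $S$ and the action space $A$ are finite. Action $u$ in state $i$ leads to state $j$ with probability $p(i,u,j)$, at cost $g(i,u,j)$. The terminal state $i_0$ is absorbing and free of cost, and $S^-=S\setminus\{i_0\}$. Value vectors are indexed by $S^-$, with $V(i_0)=0$, and inequalities between vectors or matrices are entrywise.

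\begin{assumption}\label{a1}
Under each stationary randomized policy and from each initial state, $i_0$ is reached within $|S^-|$ steps with positive probability.
\end{assumption}

Write $V^\pi$ for the expected total cost of a policy $\pi$, write $V^*=\min_\pi V^\pi$, and put
\[
k_{iu}(V)=\sum_{j\in S}p(i,u,j)\big(g(i,u,j)+V(j)\big)-V(i).
\]
We use three textbook consequences of Assumption~\ref{a1} \cite[Section~2.2]{NDP}. The first two are the Bellman equations $\sum_u\pi(i,u)k_{iu}(V^\pi)=0$ and $\min_uk_{iu}(V^*)=0$. The third is that the largest expected time to termination, $\xi(i)\geq1$, is finite and satisfies
\begin{equation}\label{xi}
\sum_{j\in S^-}p(i,u,j)\xi(j)\leq\xi(i)-1,\qquad i\in S^-,\ u\in A.
\end{equation}
Let $\|V\|=\max_i|V(i)|/\xi(i)$. By \eqref{xi}, for all $V$ and $W$,
\begin{equation}\label{contract}
k_{iu}(V)-k_{iu}(W)\leq(\xi(i)-1)\|V-W\|-\big(V(i)-W(i)\big).
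\end{equation}
Call a state $i$ \emph{extremal} for $V-W$ if $|V(i)-W(i)|=\xi(i)\|V-W\|>0$. Applying \eqref{contract}, with $V$ and $W$ exchanged if necessary, we get
\begin{equation}\label{sign}
\big(V(i)-W(i)\big)\big(k_{iu}(V)-k_{iu}(W)\big)<0\quad\text{for all extremal $i$ and all $u$.}
\end{equation}

\section{The Tabular Actor-Critic and Critic-Actor Algorithms}\label{algorithms}

\begin{assumption}\label{a2}
Policies have the soft-max form $\pi_\theta(i,u)=e^{\theta(i,u)}/\sum_{u'}e^{\theta(i,u')}$.
\end{assumption}

Write $V^\theta$ for $V^{\pi_\theta}$. Fix $\theta^0>0$, let $\Gamma$ be the projection of $\mathbb{R}$ onto $[-\theta^0,\theta^0]$, and let $\B=[-\theta^0,\theta^0]^{S^-\times A}$. The iterates are $V_n\in\mathbb{R}^{S^-}$ and $\theta_n\in\B$.

At time $n$, a state $Y_n$ and a state-action pair $Z_n$ are selected. The counters $\nu_1(i,n)$ and $\nu_2(i,u,n)$ record how often $i$ and $(i,u)$ were selected before time $n$. Given positive sequences $a$ and $b$, the steps taken are $\bar a(n)=a(\nu_1(Y_n,n))$ and $\bar b(n)=b(\nu_2(Z_n,n))$. The following draws are made conditionally on the history $\mathcal{F}_n$, which includes $Y_n$ and $Z_n$. For $i=Y_n$, draw $u\sim\pi_{\theta_n}(i,\cdot)$ and $j\sim p(i,u,\cdot)$, and set
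\begin{equation}\label{critic}
V_{n+1}(i)=V_n(i)+\bar a(n)\big[g(i,u,j)+V_n(j)-V_n(i)\big].
\end{equation}
For $(i,u)=Z_n$, draw $j\sim p(i,u,\cdot)$, and set
\begin{equation}\label{actor}
\theta_{n+1}(i,u)=\Gamma\Big(\theta_n(i,u)-\bar b(n)\big[g(i,u,j)+V_n(j)-V_n(i)\big]\Big).
\end{equation}
All other entries are left unchanged. The step-size conditions of \cite{GB} are as follows.

\begin{assumption}[Step-Sizes]\label{a3}
In (i)--(iii), $d$ stands for each of $a$ and $b$.
\begin{itemize}
\item[(i)] $\sum_nd(n)=\infty$ and $\sum_nd(n)^2<\infty$.
\item[(ii)] $\sup_nd(\lfloor xn\rfloor)/d(n)<\infty$ for each $x\in(0,1)$.
\item[(iii)] $\sum_{j\leq yn}d(j)\big/\sum_{j\leq n}d(j)\to1$ uniformly in $y\in[x,1]$, for each $x\in(0,1)$.
\item[(iv)] Given $x>0$, let $n'>n$ be least with $\sum_{l=n+1}^{n'}\bar a(l)\geq x$, and let $\sigma_i(n)=\sum_{j=\nu_1(i,n)}^{\nu_1(i,n')}a(j)$. Then $\sigma_i(n)/\sigma_{i'}(n)$ converges almost surely, for all states $i,i'\in S^-$. The same holds for state-action pairs, with $b$, $\bar b$ and $\nu_2$.
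\item[(v)] $b(n)/a(n)\to0$ in AC, and $a(n)/b(n)\to0$ in CA.
\item[(vi)] For some $\kappa>0$, almost surely $\liminf_n\nu_1(i,n)/n\geq\kappa$ and $\liminf_n\nu_2(i,u,n)/n\geq\kappa$ for all $i$ and $u$.
\end{itemize}
\end{assumption}

\begin{assumption}[For CA only]\label{a4}
At least one of $a$ and $b$ is eventually non-increasing.
\end{assumption}

\begin{remark}
Both sequences are required to be eventually non-increasing in \cite[Assumption~1]{BBG}, one of the sources that \cite{GB} cites for its conditions. All the step-sizes suggested in \cite{GB} have this property, but it is not listed among the hypotheses there. Proposition~\ref{example} shows that it cannot simply be omitted for CA.
\end{remark}

As in \cite{GB}, the limit of the actor is described by the nonempty sets
\[
\Theta(V)=\big\{\theta\in\B:\ \theta(i,u)=-\theta^0\text{ if }k_{iu}(V)>0,\quad\theta(i,u)=\theta^0\text{ if }k_{iu}(V)<0\big\}.
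\]

\section{Convergence Analysis of the Tabular Algorithms}\label{convergence}

Put $f_i(\theta,V)=\sum_u\pi_\theta(i,u)k_{iu}(V)$, $\alpha_n(i)=\bar a(n)\mathbf{1}\{Y_n=i\}$ and $\beta_n(i,u)=\bar b(n)\mathbf{1}\{Z_n=(i,u)\}$. For all $i$ and $u$, the recursions read
\begin{align*}
V_{n+1}(i)&=V_n(i)+\alpha_n(i)\big[f_i(\theta_n,V_n)+N_{n+1}(i)\big],\\
\theta_{n+1}(i,u)&=\Gamma\big(\theta_n(i,u)-\beta_n(i,u)\big[k_{iu}(V_n)+M_{n+1}(i,u)\big]\big).
\end{align*}
The noise terms have mean zero given $\mathcal{F}_n$ and are bounded by a constant times $1+\|V_n\|$. By (i) and (vi), each of the sequences $\alpha_n(i)$ and $\beta_n(i,u)$ has infinite sum, and its sum of squares has a deterministic bound. When an argument below has two symmetric cases, one for each sign, we write out one of them.

\begin{lemma}\label{stability}
Almost surely, $V_n$ is bounded and the noise series $\sum_n\alpha_n(i)N_{n+1}(i)$ and $\sum_n\beta_n(i,u)M_{n+1}(i,u)$ converge.
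\end{lemma}
\begin{proof}
Let $G_n=\max(1,\|V_0\|,\dots,\|V_n\|)$. If the $n$th term of either series is divided by $G_n$, the partial sums form an $L^2$-bounded martingale, which converges almost surely. When the monotone sequence $G_n$ is bounded, Abel's test gives the lemma.

Suppose that $G_n\to\infty$. Then $\sum_{l\leq n}\alpha_l(i)N_{l+1}(i)=o(G_n)$ by Kronecker's lemma, and $\alpha_n(i)f_i(\theta_n,V_n)=o(G_n)$ because $\alpha_n(i)\to0$. Since $G_n$ increases to infinity, the largest absolute values of these two sequences up to time $n$ are also $o(G_n)$. For some $i$ there are arbitrarily large $n$ with, say, $V_n(i)=\xi(i)G_n$. Let $m<n$ be the last time at which $V_m(i)\leq(\xi(i)-\frac12)G_n$. For $m<l<n$, inequality \eqref{contract} with $W=0$ gives $k_{iu}(V_l)\leq k_{iu}(0)-G_n/2\leq0$ for all $u$. Hence
\[
G_n/2\leq V_n(i)-V_m(i)\leq\alpha_m(i)f_i(\theta_m,V_m)+\sum_{l=m}^{n-1}\alpha_l(i)N_{l+1}(i)=o(G_n),
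\]
a contradiction.
\end{proof}

The rest of the proof is deterministic. Fix a sample path on which Lemma~\ref{stability}, (vi), and (iv) for rational $x$ all hold, and let $C>0$ bound every $|k_{iu}(V_n)|$. A \emph{window} is an interval of integers $I=[m,n)$. We measure it with the \emph{clocks}
\[
\alpha_i(I)=\sum_{l\in I}\alpha_l(i),\qquad\beta_{iu}(I)=\sum_{l\in I}\beta_l(i,u),\qquad\alpha(I)=\sum_{l\in I}\bar a(l),\qquad\beta(I)=\sum_{l\in I}\bar b(l).
\]
In a sequence of windows we always let $m\to\infty$. To \emph{go back from $n$ by $t$} on a given clock is to take the shortest window $[m,n)$ on which that clock is at least $t$. For fixed $t>0$ and $n\to\infty$, we then have $m\to\infty$, and the value of the clock tends to $t$.

\begin{lemma}\label{window}
For $I=[m,n)$, as $m\to\infty$ and uniformly in $n$,
\begin{gather}
V_n(i)-V_m(i)=\sum_{l\in I}\alpha_l(i)f_i(\theta_l,V_l)+o(1),\label{w1}\\
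|\theta_n(i,u)-\theta_m(i,u)|\leq C\beta_{iu}(I)+o(1).\label{w2}
\end{gather}
If $k_{iu}(V_l)\geq\eta>0$ for all $l\in I$, then also
\begin{equation}\label{w3}
\theta_n(i,u)\leq\max\big\{-\theta^0,\ \theta_m(i,u)-\eta\beta_{iu}(I)\big\}+o(1),
\end{equation}
and the symmetric lower bound holds if $k_{iu}(V_l)\leq-\eta$ for all $l\in I$.
\end{lemma}
\begin{proof}
Lemma~\ref{stability} gives \eqref{w1}. Let $m'$ be the last time in $[m,n]$ at which the entry $(i,u)$ equals $-\theta^0$, or $m'=m$ if there is none. Between $m'$ and $n$ the projection never raises this entry, so
\[
\theta_n(i,u)\leq\theta_{m'}(i,u)-\sum_{l=m'}^{n-1}\beta_l(i,u)k_{iu}(V_l)+o(1).
\]
This gives \eqref{w3}. Since $\theta_{m'}(i,u)\leq\theta_m(i,u)$, it also gives one of the two symmetric halves of \eqref{w2}.
\end{proof}

The next lemma holds everything else that we need from the step-sizes.

\begin{lemma}\label{clocks}
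\textup{(a)} For each $t>0$ there is $s>0$ such that, for all $i,u$ and all windows that start late enough, $\alpha_i(I)\geq s\lfloor\alpha(I)/t\rfloor$ and $\beta_{iu}(I)\geq s\lfloor\beta(I)/t\rfloor$.

\textup{(b)} Consider a sequence of windows. In AC with $|A|\geq2$, if some $\alpha_i(I)$ is bounded, then $\beta(I)\to0$. In CA, if some $\beta_{iu}(I)$ is bounded, then $\alpha(I)\to0$.
\end{lemma}
\begin{proof}
(a) Use (iv) with a rational $x\in(0,t)$. Each $\sigma_i(n)$ differs from $\alpha_i((n,n'])$ by $o(1)$. The sum of the $\sigma_i(n)$ tends to $x$, and their ratios are bounded. So there is $s>0$ such that every late window $(n,n']$ has $\alpha\leq t$, and $\alpha_i\geq s$ for all $i$. A late window $I$ contains $\lfloor\alpha(I)/t\rfloor$ consecutive windows of this form. The proof for $\beta$ is the same.

(b) Suppose that $a$ or $b$ is eventually non-increasing. At a late time $n$ all counters lie in $[\kappa n/2,n]$, and by (ii) the monotone sequence varies on this range by a bounded factor. So (v) gives $\bar b(n)/\bar a(n)\to0$ in AC and $\bar a(n)/\bar b(n)\to0$ in CA. By (a), $\alpha(I)$ is bounded in the first case and $\beta(I)$ in the second, and (b) follows. The one remaining case, AC with neither sequence monotone, is checked in Section~\ref{ac-general}.
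\end{proof}

One lemma deals with the critic in both algorithms.

\begin{lemma}\label{track}
Let $W_n$ be a bounded sequence of vectors with the following properties.
\begin{itemize}
\item[\textup{(a)}] $W_n-W_m\to0$ along each sequence of windows $[m,n)$ on which some $\alpha_i$ is bounded.
\item[\textup{(b)}] If $(V,\theta,W)$ is a limit point of $(V_n,\theta_n,W_n)$ and $i$ is extremal for $V-W$, then $(V(i)-W(i))f_i(\theta,V)<0$.
\end{itemize}
Then $V_n-W_n\to0$.
\end{lemma}
\begin{proof}
Suppose that $c=\limsup_n\|V_n-W_n\|>0$. Then, up to sign, some coordinate $x_n=V_n(i)-W_n(i)$ has upper limit $x^*=c\,\xi(i)$. At any limit point with $V(i)-W(i)=x^*$ the state $i$ is extremal, so $f_i(\theta,V)<0$. By compactness there is $\eta>0$ such that, for all large $l$,
\[
x_l\geq x^*-\eta\quad\Longrightarrow\quad f_i(\theta_l,V_l)\leq-\eta.
\]
Take times $n\to\infty$ with $x_n\to x^*$, and go back from $n$ by $t=\eta/(2C)$ on the clock $\alpha_i$. By \eqref{w1} and (a), we have $x_l\geq x^*-\eta/2-o(1)$ throughout the window. So the drift there is at most $-\eta$, and \eqref{w1} and (a) now give $x_m\geq x^*+\eta t-o(1)$. This contradicts the definition of $x^*$.
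\end{proof}

We next identify the limit. Let $P_\theta$ be the transition matrix of $\pi_\theta$ on $S^-$. By \eqref{xi}, the matrix $(\mathrm{Id}-P_\theta)^{-1}=\sum_{r\geq0}P_\theta^r\geq\mathrm{Id}$ exists, and its $i$th row sums to at most $\xi(i)$. The Bellman equation $f(\theta,V^\theta)=0$ gives, for every $V$,
\begin{equation}\label{pdl}
V^\theta-V=(\mathrm{Id}-P_\theta)^{-1}f(\theta,V).
\end{equation}
In particular, $V^\theta$ is continuous in $\theta$. Define
\[
L(\theta)=\sum_iV^\theta(i),\qquad h_i(V)=\sum_u\min\big\{e^{\theta^0}k_{iu}(V),\ e^{-\theta^0}k_{iu}(V)\big\}.
\]
If $\theta\in\Theta(V)$, then $h_i(V)=\sum_ue^{\theta(i,u)}k_{iu}(V)$, which has the same sign as $f_i(\theta,V)$.

\begin{lemma}\label{limit}
\textup{(a)} Let $\theta,\theta'\in\B$. If the products $(\theta'(i,u)-\theta(i,u))\,k_{iu}(V^\theta)$ are all $\geq0$, then $V^{\theta'}\geq V^\theta$. If they are all $\leq0$, then $V^{\theta'}\leq V^\theta$. In either case, $V^{\theta'}=V^\theta$ only if they all vanish.

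\textup{(b)} The set $\{V^\theta:\theta\in\B\}$ has a least element $\hat V$. We have $h(\hat V)=0$, and $V^\theta=\hat V$ whenever $\theta\in\Theta(V^\theta)$.

\textup{(c)} $V^*\leq\hat V\leq V^*+Ke^{-2\theta^0}\xi$, where $K=\max_i\sum_uk_{iu}(V^*)$.
\end{lemma}
\begin{proof}
(a) Since $f_i(\theta,V^\theta)=0$, the number $f_i(\theta',V^\theta)$ is a positive multiple of
\[
\sum_u\big(e^{\theta'(i,u)}-e^{\theta(i,u)}\big)k_{iu}(V^\theta).
\]
The terms of this sum have the signs of the products. Apply \eqref{pdl} to $\theta'$ and $V=V^\theta$.

(b) If $\theta\in\Theta(V^\theta)$, the products are $\geq0$ for every $\theta'\in\B$, so $V^\theta$ is the least element. Also $h(V^\theta)=0$, because $f(\theta,V^\theta)=0$. To find such a $\theta$, minimize $L$ over $\B$ and take any $\theta'\in\Theta(V^\theta)$. The products are then $\leq0$, so by (a) and minimality they vanish. This says that $\theta\in\Theta(V^\theta)$.

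(c) In each state, let $\theta(i,u)=\theta^0$ for one action with $k_{iu}(V^*)=0$, and $\theta(i,u)=-\theta^0$ for the others. Then $f_i(\theta,V^*)\leq Ke^{-2\theta^0}$, so \eqref{pdl} gives $V^*\leq\hat V\leq V^\theta\leq V^*+Ke^{-2\theta^0}\xi$.
\end{proof}

\subsection{Convergence of Actor-Critic}

\begin{lemma}\label{ac}
In AC, every limit point $(V,\theta)$ of $(V_n,\theta_n)$ has $V=\hat V$ and $\theta\in\Theta(\hat V)$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{track} with $W_n=V^{\theta_n}$. Its condition (a) follows from Lemma~\ref{clocks}(b), \eqref{w2} and the uniform continuity of $V^\theta$ on $\B$. (If $|A|=1$, then $W_n$ is constant.) Its condition (b) follows by averaging \eqref{sign} with the weights $\pi_\theta(i,u)$. Thus $V_n-V^{\theta_n}\to0$.

Let $\theta$ maximize $L$ over the compact set of limit points of $\theta_n$, and take times $n$ along which $\theta_n\to\theta$. Go back from $n$ by a small fixed $t>0$ on the clock $\beta$. By \eqref{w2}, $\theta_l$ is close to $\theta$ throughout the window, so $V_l$ is close to $V^\theta$. We may therefore choose $t$ so that, for large $n$, $k_{iu}(V_l)/k_{iu}(V^\theta)\geq\frac12$ on the window whenever $k_{iu}(V^\theta)\neq0$. By Lemma~\ref{clocks}(a), each $\beta_{iu}(I)$ is at least $s>0$. Pass to a subsequence along which $\theta_m\to\theta'$. If $k_{iu}(V^\theta)>0$, then \eqref{w3} gives
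\[
\theta(i,u)=-\theta^0\qquad\text{or}\qquad\theta(i,u)<\theta'(i,u),
\]
and symmetrically if $k_{iu}(V^\theta)<0$. So all the products in Lemma~\ref{limit}(a) are $\geq0$, and one of them is positive unless $\theta\in\Theta(V^\theta)$. A positive product would give $L(\theta')>L(\theta)$, which is impossible since $\theta'$ is also a limit point. Hence $\theta\in\Theta(V^\theta)$, and $V^\theta=\hat V$ by Lemma~\ref{limit}(b).

The maximum of $L$ over the limit points thus equals its minimum over $\B$. So every limit point is a maximizer, and the conclusion holds for all of them.
\end{proof}

\subsection{Convergence of Critic-Actor}

\begin{lemma}\label{ca}
In CA, every limit point $(V,\theta)$ of $(V_n,\theta_n)$ has $V=\hat V$ and $\theta\in\Theta(\hat V)$.
\end{lemma}
\begin{proof}
Take times $n$ along which $(V_n,\theta_n)\to(V,\theta)$, and suppose that $k_{iu}(V)=2\eta>0$. Go back from $n$ by $2\theta^0/\eta$ on the clock $\beta_{iu}$. By Lemma~\ref{clocks}(b) and \eqref{w1}, $V_l\to V$ uniformly on these windows. So eventually $k_{iu}(V_l)\geq\eta$ there, and \eqref{w3} gives $\theta(i,u)=-\theta^0$. With the symmetric case, this shows that $\theta\in\Theta(V)$.

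Now apply Lemma~\ref{track} to the constant sequence $W_n=\hat V$. At a limit point, $f_i(\theta,V)$ has the sign of $h_i(V)=h_i(V)-h_i(\hat V)$. Since $h_i$ is a strictly increasing function of each $k_{iu}$, condition (b) follows from \eqref{sign}. Hence $V_n\to\hat V$.
\end{proof}

\subsection{Main Result}

The second assertion below is that of Theorem~1 of \cite{GB}.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold, together with Assumption~\ref{a4} in the case of CA. For both algorithms and every $\theta^0>0$, the iterates \eqref{critic}--\eqref{actor} satisfy
\[
V_n\to\hat V\quad\text{and}\quad\operatorname{dist}\big(\theta_n,\Theta(\hat V)\big)\to0\qquad\text{almost surely.}
\]
In particular, for each $\epsilon>0$ there is $\bar\theta>0$ such that, whenever $\theta^0\geq\bar\theta$, the pair $(V_n,\theta_n)$ converges almost surely to the set
\[
\big\{(V,\theta):\ |V(i)-V^*(i)|\leq\epsilon\text{ for all }i\in S^-,\ \theta\in\Theta(V)\big\}.
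\]
\end{theorem}
\begin{proof}
The iterates are bounded by Lemma~\ref{stability}, and Lemmas~\ref{ac} and~\ref{ca} describe their limit points. By Lemma~\ref{limit}(c), it suffices to choose $\bar\theta$ with $Ke^{-2\bar\theta}\max_i\xi(i)\leq\epsilon$.
\end{proof}

\begin{remark}
Condition (iii) is never used, and the ratios in (iv) need only be bounded. Assumption~\ref{a4} serves only to give $\bar a(n)/\bar b(n)\to0$, and may be replaced by that property.
\end{remark}

\section{Step-Sizes Without Monotonicity}\label{nonmonotone}

Condition (v) compares $a$ and $b$ at the same index, whereas the algorithm evaluates them at different counters. There are more pairs than states, so the counters of the actor tend to lag behind. For irregular step-sizes this lag is harmless in AC, but in CA it can reverse the two timescales.

\subsection{Actor-Critic}\label{ac-general}

We prove Lemma~\ref{clocks}(b) for AC from Assumption~\ref{a3} alone. Implied constants may depend on the sample path.

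\emph{Step 1: a uniform version of (ii).} For each $\gamma\in(0,\frac12)$,
\begin{equation}\label{unif}
a(j)=O(a(l))\qquad\text{uniformly for }\gamma\leq j/l\leq1-\gamma.
\end{equation}
By (ii) and Baire's theorem, for some $B$ the set $\{x:\sup_la(\lfloor xl\rfloor)/a(l)\leq B\}$ is dense in an open interval $U\subset(1-\gamma,1)$. If $j/l\in U$, then $j=\lfloor xl\rfloor$ for some $x$ in this set, so $a(j)\leq Ba(l)$. Given $y\in[\gamma,1-\gamma]$, choose $z\in(0,1)$ with $y/z\in U$. For $j/l$ near $y$ and $l$ large, we get $a(j)\leq Ba(\lfloor zl\rfloor)=O(a(l))$. Compactness gives \eqref{unif}.

\emph{Step 2: a comparison with the step actually taken.} Let $q=|S^-|$ and $0<\delta<\min\{\kappa,1/(4q)\}$, so that all counters at a late time $l$ exceed $\delta l$. Some state is selected at least $n/q$ times before time $n$, and it cannot use $a(j)$ before time $j$. Therefore
\begin{equation}\label{leader}
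\sum_{m\leq j<n/q}a(j)\leq\alpha([m,n)).
\end{equation}
We claim that, for large $l$,
\begin{equation}\label{point}
a(j)=O\big(\bar a(l)+1/l\big)\qquad\text{uniformly for }\delta l\leq j\leq l/(2q).
\end{equation}
Put $i=Y_l$ and $\nu=\nu_1(i,l)$, so that $\bar a(l)=a(\nu)$. If $\nu\geq2l/(3q)$, use \eqref{unif}. Otherwise let
\[
H=\max\{a(j):\delta^2l\leq j\leq2l/(3q)\},\qquad I'=[\lceil3l/(4q)\rceil,l).
\]
By \eqref{unif} and \eqref{leader}, $lH=O(\alpha(I'))$. By Lemma~\ref{clocks}(a), there is then a constant $c>0$ such that either $lH\leq1/c$ or $\alpha_i(I')\geq2clH$. The first case gives \eqref{point}. In the second, $\alpha_i(I')$ is a sum of at most $l$ terms $a(j)\leq H$ with distinct indices $\delta^2l\leq j<\nu$. Those with $j>\nu-cl$ contribute at most $clH$, so some term with $j\leq\nu-cl$ is at least $cH$. Now \eqref{unif} gives $H=O(a(\nu))$, which proves \eqref{point}.

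\emph{Step 3: conclusion.} Let some $\alpha_i(I)$ be bounded along a sequence of windows $I=[m,n)$. By Lemma~\ref{clocks}(a), so is $\alpha(I)$. As $|A|\geq2$, some pair is selected at most $n/(2q)$ times before time $n$. For each $j$ such that this pair uses $b(j)$ at a time $t_j\in I$, put $l_j=\max\{t_j,2qj\}$. The $l_j$ are distinct elements of $I$, and $\delta l_j\leq j\leq l_j/(2q)$. Using \eqref{unif} when $l_j<n/q$ and \eqref{point} otherwise, and then \eqref{leader}, we obtain
\[
\sum_ja(j)=O\Big(\sum_{m\leq l<n/q}a(l)+\alpha(I)+\sum_{n/q\leq l<n}\frac1l\Big)=O(1).
\]
By (v), the clock $\sum_jb(j)$ of this pair tends to $0$. Lemma~\ref{clocks}(a), with $t$ arbitrarily small, gives $\beta(I)\to0$.\qed

\subsection{Critic-Actor}

\begin{proposition}\label{example}
There is an instance of CA satisfying Assumptions~\ref{a1}--\ref{a3}, with $V^*=0$ and with step-sizes independent of $\theta^0$, that has the following property. For every large $\theta^0$ and a suitable initial point, $\limsup_n\max_iV_n(i)\geq7/2$ with positive probability.
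\end{proposition}
\begin{proof}
\emph{The problem.} Let $S^-=\{1,2\}$ and $A=\{\mathrm{switch},\mathrm{stay}\}$. Each action terminates with probability $\frac12$. Otherwise, switch moves to the other state and stay keeps the state. The only nonzero cost is $10$, paid when stay terminates. Then $V^*=0$ and
\[
k_{i,\mathrm{switch}}(V)=\tfrac12V(3-i)-V(i),\qquad k_{i,\mathrm{stay}}(V)=5-\tfrac12V(i).
\]
Let $\theta^\dagger$ equal $\theta^0$ at $(2,\mathrm{switch})$ and $-\theta^0$ elsewhere, and let $E^\dagger=[\frac32,\frac52]\times[\frac72,\frac92]$. Let $\theta^\ddagger$ and $E^\ddagger$ be their images under the exchange of the two states. Up to an error $O(e^{-2\theta^0})$ on $[0,10]^2$, the drift $f(\theta^\dagger,V)$ equals
\[
F(V)=\big(\tfrac52-\tfrac34V(1)+\tfrac14V(2),\ \tfrac12V(1)-V(2)\big).
\]
The solution of $\dot V=F(V)$ that starts at $(x,y)\in E^\dagger$ is
\[
(4,2)-c_1e^{-t/2}(1,1)-c_2e^{-5t/4}(1,-2),
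\]
where $c_1=(10-2x-y)/3\geq\frac16$ and $c_2$ is bounded. Along it, $k_{2,\mathrm{switch}}=\frac12c_1e^{-t/2}-\frac52c_2e^{-5t/4}$. Hence, for a large fixed $T$, the image $E_T$ of $E^\dagger$ at time $T$ lies in the open set
\[
\mathcal{O}=\{V\in\operatorname{int}E^\ddagger:\ k_{2,\mathrm{switch}}(V)>0\}.
\]
On $\mathcal{O}$ we have $k_{1,\mathrm{switch}}<0$ and the other three $k_{iu}$ are positive, so $\Theta(V)=\{\theta^\ddagger\}$. Choose $\eta>0$ so that the closed $2\eta$-neighbourhood of $E_T$ lies in $\mathcal{O}$. Distances in this proof are in the maximum norm.

\emph{The step-sizes.} Choose $\rho\geq1$ with $10T/(2^\rho-1)<\eta$, and let $n_r=2^{r^2}$. For large $r$ and $n_r\leq j<n_{r+1}$, put
\[
a(j)=\frac{\rho T}{1-2^{-\rho}}\cdot\frac{n_r^\rho}{j^{\rho+1}}\leq1,\qquad b(j)=r\,a(j).
\]
Set the finitely many earlier terms equal to $1$. Let $Y_n$ and $Z_n$ run cyclically through the two states and the four pairs.

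The $r$th block contributes an amount of order $1$ to $\sum_ja(j)$ and of order $r$ to $\sum_jb(j)$, and $b(j)=O(\sqrt{\log j}/j)$. This gives (i). It also gives (iii), since $[xn,n]$ eventually meets at most two blocks. Condition (ii) holds because $j^{\rho+1}a(j)$ and $j^{\rho+1}b(j)$ are eventually non-decreasing. Counters of the same kind differ by at most $1$, which gives (vi), and (iv) with all limits equal to $1$. Condition (v) is clear.

Divide the $r$th \emph{round} $[2n_r,2n_{r+1})$ into two phases. As $r\to\infty$, their clocks behave as follows.
\[
\begin{array}{c|cc|cc}
\text{phase}&\text{indices of }a&\lim\alpha_i&\text{indices of }b&\lim\beta_{iu}\\
\hline
{[2n_r,4n_r)}&[n_r,2n_r)&T&[n_r/2,n_r)&0\\
{[4n_r,2n_{r+1})}&[2n_r,n_{r+1})&T/(2^\rho-1)&[n_r,n_{r+1}/2)&\infty
\end{array}
\]

\emph{One round.} Start the algorithm at $V_0=(2,4)$ and $\theta_0=\theta^\dagger$. Then $V_n$ stays in $[0,10]^2$, and the brackets in \eqref{critic} and \eqref{actor} are at most $10$ in absolute value. Fix a small $\delta>0$, then any large $\theta^0$, and then let $r$ be large. Suppose that round $r$ begins with $V\in E^\dagger$ and $\theta$ within $\delta$ of $\theta^\dagger$. Suppose also that the sums of the noise series over all windows in this round are at most $\delta$ in absolute value.

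In the first phase, $\theta$ stays within $2\delta$ of $\theta^\dagger$. The two critic updates that use $a(j)$ form an Euler step for $\dot V=F(V)$, up to the noise and an error $a(j)\,O(a(j)+\delta+e^{-2\theta^0})$. By the discrete Gronwall inequality, this phase ends with $V$ within $\eta$ of $E_T$. In the second phase $V$ moves by less than $\eta$, so it stays in a fixed compact subset of $\mathcal{O}$. Hence \eqref{w3} and its symmetric form, whose error terms are now at most $\delta$, bring $\theta$ within $\delta$ of $\theta^\ddagger$. The next round thus begins in the same situation with the two states exchanged.

\emph{All rounds.} Let $R$ be large. With positive probability, before time $2n_R$ the critic always draws stay and no sampled transition terminates. On this event $V_n$ does not move, and every nonzero actor step is cancelled by the projection. So round $R$ begins at $(V_0,\theta^\dagger)$. Given this event, Doob's maximal inequality and (i) show that, with probability at least $\frac12$, all later noise sums are at most $\delta$ in absolute value. By induction, $V_n$ then visits both $E^\dagger$ and $E^\ddagger$ infinitely often.
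\end{proof}

\section{Conclusions}

The convergence of tabular AC and CA for the SSP problem follows from two sign properties, \eqref{sign} and Lemma~\ref{limit}(a), applied at extreme limit points of the iterates. Both critics converge to the best value function in the clipped policy class. AC needs no monotonicity of the step-sizes, while CA can cycle without it.

Our proof relies on the weights $\xi$, and hence on all policies being proper. It would be interesting to find an equally direct argument when only one proper policy is assumed to exist and improper policies incur infinite cost.

\end{document}
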